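# A Sharp Positive Real Condition and the Delay Margin of Continuous-time Distributed Least Squares with Periodic Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Liu (2023) proved that a diffusion least squares (LS) algorithm identifies a continuous-time system with colored noise under cooperative excitation. They assume that fusion is instantaneous over a fixed undirected graph, and that the noise polynomials make $d/c-1/2$ strictly positive real. We determine how far these two hypotheses can be relaxed, for stable $c,d$ and periodic, ergodic fusion protocols in which every sensor keeps positive influence. The answer depends on one number $\mu$, a time-weighted passivity index of $d/c$. If $\mu>1/2$, the error bounds of Zhu and Liu remain valid. If $\mu<1/2$, there are a system and deterministic inputs for which cooperative excitation holds and the algorithm almost surely fails to converge to the true parameter. These inputs grow at most polynomially, and can be bounded and periodic if $\mu<0$. We then let each sensor combine its current values with delayed messages. For a fixed fusion period and any $c\ne d$ satisfying the positive real condition, the delay margin is asymptotic to an explicit constant times the smallest self-weight, as that weight tends to zero.

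## 1. Introduction

In distributed estimation, the sensors of a network identify a common parameter by combining their own measurements with messages from their neighbors. Messages take time to arrive and links change, so it matters which convergence theorems survive such imperfections.

Xie et al. (2021) analyzed a discrete-time distributed LS algorithm that diffuses both estimates and information matrices. They proved convergence under a cooperative version of the excitation condition of Lai and Wei (1982). Zhu and Liu (2023) obtained the corresponding result for continuous-time systems with colored noise, with fusion at discrete instants. They use fixed doubly stochastic weights, instantaneous communication, and the strictly positive real (SPR) condition of extended LS (cf. Ljung, 1977; Solo, 1979; Chen and Moore, 1987).

Earlier work suggests that delays should be harmless. Consensus iterations tolerate arbitrary bounded delays (Nedić and Ozdaglar, 2010). Hua et al. (2020) found that delays do not change the convergence condition of diffusion LMS, and Wang et al. (2021) gave sufficient conditions for online estimation with random graphs and delays. None of these algorithms estimates a noise model.

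The closest negative results have other causes. Ljung et al. (1975) showed that extended LS can fail for particular systems that violate the SPR condition. Liu and Li (2018) showed that diffusion LS can diverge when only the estimates are combined. Li et al. (2021) showed that distributed subgradient methods need not converge under switching row-stochastic weights, which change the objective being minimized. In contrast, the failure found here can occur when the SPR condition holds, information matrices are combined, and every sensor would identify the same parameter by itself.

The mechanism is as follows. Data collected while messages are in transit enter the network with a reduced weight. They still act with full strength on the local noise estimate, and through it on later data of full weight. This can destroy passivity. Our contributions are:

1. For periodic protocols and stable noise models (Assumptions 1 and 2), we define an index $\mu$ and prove that $1/2$ is its exact threshold for guaranteed convergence (Theorems 1 and 2).
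2. We characterize the protocols in this class that work for every SPR noise model: the influence of each sensor must be constant in time. Every other such protocol fails for a first-order noise model and sinusoidal inputs (Theorem 3).
3. On fixed undirected graphs we compute the delay margin. The result is exact for first-order noise, and asymptotically exact for small self-weights at every order (Theorem 4).

Several tools are borrowed. The upper bounds use the Lyapunov argument of Chen and Guo (1991), Xie et al. (2021) and Zhu and Liu (2023), weighted by an absolute probability sequence as in Touri and Nedić (2014). Passivity with nonincreasing weights appears in weighted LS (Bercu, 1995). The lower bounds use signal-dependent average positivity (Anderson et al., 1986) and averaging by a Poisson equation (Benveniste et al., 1990). They also use the idea that noise prevents convergence to unstable points (Pemantle, 1990; Brandière and Duflo, 1996). We prove the versions we need.

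Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Problem Formulation

### 2.1 Some Preliminaries

The mean of a periodic function $f$ is $\langle f\rangle$. We write $\tilde O(f(t))$ for $O(f(t)\log^k t)$ with some $k$. In pathwise estimates, the positive constants $C$ and $\varepsilon$ may depend on the sample path.

Let $M$ be a continuous local martingale with $M_0=0$ and quadratic variation $[M]$, possibly defined only up to an explosion time. The law of the iterated logarithm and the exponential inequality (cf. Revuz and Yor, 1999) give

$$|M_t|\le C\Big(1+\sqrt{[M]_t\log\log(16+[M]_t)}\Big)\quad\text{for all }t,\ \text{a.s.},\tag{1}$$

$$\mathbb P\Big(\sup_t\big(|M_t|-\tfrac12[M]_t\big)>x\Big)\le2e^{-x}.\tag{2}$$

We also use two standard almost sure properties of a stable Ornstein–Uhlenbeck process $X$: it is $O(\sqrt{\log t})$, and $t^{-1}\int_0^tXX^\top ds$ tends to the stationary covariance.

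### 2.2 Distributed LS Algorithm

As in Zhu and Liu (2023), sensor $i\in\{1,\dots,N\}$ observes

$$a(S)y_i=Sb(S)u_i+c(S)v_i,\qquad d(S)v_i=w_i.$$

Here $Sf(t)=\int_0^tf\,ds$, and the $w_i$ are independent standard $\mathcal F_t$-Wiener processes. The inputs $u_i$ are progressively measurable and locally square integrable. The polynomials

$$a(S)=1+\sum_{l=1}^pa_lS^l,\qquad b(S)=\sum_{l=1}^qb_lS^{l-1},\qquad c(S)=1+\sum_{l=1}^rc_lS^l$$

are unknown, while $d(S)=1+\sum_{l=1}^rd_lS^l$ is known. Put $\mathbf c=(c_1,\dots,c_r)^\top$, $\mathbf d=(d_1,\dots,d_r)^\top$ and

$$\theta=(-a_1,\dots,-a_p,b_1,\dots,b_q,\mathbf c^\top)^\top.$$

With the noise estimate $\hat v_i$ defined below, let

$$\xi_i=(v_i,\dots,S^{r-1}v_i)^\top,\qquad\hat\xi_i=(\hat v_i,\dots,S^{r-1}\hat v_i)^\top,$$

$$\phi_i=(y_i,\dots,S^{p-1}y_i,\,u_i,\dots,S^{q-1}u_i,\,\hat\xi_i^\top)^\top.$$

To represent messages in transit, we allow buffer nodes $N+1,\dots,n$, which take no measurements.

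**Algorithm 1.** Each node starts from deterministic values $\theta_i(0)$ and $Q_i(0)>0$. Deterministic instants $0=t_0<t_1<\cdots$ and nonnegative row-stochastic $n\times n$ matrices $A_1,A_2,\dots$ are given. We call them the *protocol*.

*Step 1: Adaptation.* Between the instants, buffers keep their values. Each sensor runs, with $\hat v_i$ continuous and $\hat v_i(0)=0$,

$$d\theta_i=Q_i^{-1}\phi_i\,(d\hat v_i+\mathbf d^\top\hat\xi_i\,dt),\qquad dQ_i=\phi_i\phi_i^\top dt,\qquad d\hat v_i=dy_i-\phi_i^\top\theta_i\,dt.\tag{3}$$

*Step 2: Diffusion.* At $t_k$, $k\ge1$, every node sets

$$(Q_i,\,Q_i\theta_i)(t_k)=\sum_{j=1}^n(A_k)_{ij}\,(Q_j,\,Q_j\theta_j)(t_k-).$$

The algorithm of Zhu and Liu is the case $n=N$, $Q_i=P_i^{-1}$ and $A_k\equiv\mathcal A$ with $\mathcal A$ symmetric. Write $\tilde\theta_i=\theta-\theta_i$ and $\widetilde\Theta=\mathrm{col}\{\tilde\theta_1,\dots,\tilde\theta_N\}$. Unless a range is shown, sums over nodes run over the sensors.

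## 3. Performance Analysis of Algorithm 1

Let $A(t,s)$ be the product of the $A_k$ with $s<t_k\le t$, later factors on the left. Let $F_0$ be the $r\times r$ lower shift matrix, and put

$$\mathbf e=(1,0,\dots,0)^\top,\quad F_c=F_0-\mathbf e\mathbf c^\top,\quad F_d=F_0-\mathbf e\mathbf d^\top,\quad\delta=\mathbf d-\mathbf c.$$

**Assumption 1.** The protocol has the following properties.

- It is periodic: $t_{k+K}=t_k+T$ and $A_{k+K}=A_k$ for some $K$ and $T$.
- It is ergodic: $A(T,0)^l\to\mathbf 1\rho(0)^\top$ for a probability vector $\rho(0)$.
- The *influence* $\rho(s)^\top=\rho(0)^\top A(lT,s)$, where $lT\ge s$, satisfies $\rho_i(s)>0$ for all $s$ and all $i\le N$.

**Assumption 2.** The polynomials $c$ and $d$ are stable, that is, $F_c$ and $F_d$ are Hurwitz.

The influence does not depend on the choice of $l$. It is a $T$-periodic step function, which we extend periodically to $\mathbb R$. Since convergent matrix powers converge geometrically,

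$$\rho(t_k-)^\top=\rho(t_k)^\top A_k,\qquad\|A(t,s)-\mathbf 1\rho(s)^\top\|\le Ce^{-\varepsilon(t-s)}.\tag{4}$$

Fix $L$ such that $A_{ij}(t,s)$ is bounded away from zero for $j\le N$ and $t-s\ge L$. Define

$$R(t)=16+\sum_j\int_0^t\|\phi_j\|^2ds,\qquad\lambda(t)=1+\lambda_{\min}\Big(\sum_j\int_0^{t-L}\phi_j\phi_j^\top ds\Big).$$

The *cooperative excitation condition* is $\log R(t)=o(\lambda(t))$. The lag $L$ plays the role that the graph diameter plays in Zhu and Liu (2023). We have

$$Q_i(t)=\sum_{j=1}^nA_{ij}(t,0)Q_j(0)+\sum_j\int_0^tA_{ij}(t,s)\phi_j\phi_j^\top ds,\tag{5}$$

and hence $\varepsilon\lambda(t)I\le Q_i(t)\le CR(t)I$.

The transfer function of $d(S)c^{-1}(S)$ is

$$H(s)=1+G(s),\qquad G(s)=\delta^\top(sI-F_c)^{-1}\mathbf e.$$

We use the same letters for the corresponding causal convolution operators. Under Assumption 2, the positive real hypothesis of Zhu and Liu reads

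$$\inf_\omega\operatorname{Re}H(\mathrm i\omega)>\tfrac12.\tag{SPR}$$

For a positive periodic weight $\varrho$, define

$$\mu[\varrho]=\inf_{0\ne g\in L^2(\mathbb R)}\frac{\int\varrho\,g\,Hg\,dt}{\int\varrho\,g^2\,dt},\qquad\text{and put}\quad\mu=\min_{i\le N}\mu[\rho_i].$$

**Remark 1.** For a constant weight, Plancherel's theorem gives $\mu[\varrho]=\inf_\omega\operatorname{Re}H(\mathrm i\omega)$. If $c=d$, and in particular if $r=0$, then $\mu=1$ for every protocol.

### 3.1 Upper Bounds

Put $g_i=\phi_i^\top\tilde\theta_i$ and $x_i=\hat\xi_i-\xi_i$. The system equation is $dy_i=(\phi_i^\top\theta-\mathbf c^\top x_i)dt+dv_i$. Therefore

$$d\xi_i=F_d\xi_i\,dt+\mathbf e\,dw_i,\qquad\dot x_i=F_cx_i+\mathbf e\,g_i=F_dx_i+\mathbf e\,Hg_i,\tag{6}$$

where $x_i(0)=0$ and $Hg_i=g_i+\delta^\top x_i$. Between the fusion instants,

$$d\theta_i=Q_i^{-1}\phi_i\,(Hg_i\,dt+dw_i).\tag{7}$$

**Lemma 1.** Let Assumption 1 hold. For a fixed vector $\vartheta$, put

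$$g_i^\vartheta=\phi_i^\top(\vartheta-\theta_i),\qquad V_i=(\vartheta-\theta_i)^\top Q_i(\vartheta-\theta_i),\qquad W=\sum_{i=1}^n\rho_iV_i.$$

As long as the solution exists,

$$\sum_i\int_0^t\rho_i\,\phi_i^\top Q_i^{-1}\phi_i\,ds\le C\log R(t),\tag{8}$$

$$W(t)\le C\log R(t)+\sum_i\int_0^t\rho_i\,g_i^\vartheta(g_i^\vartheta-2Hg_i)\,ds-2\sum_i\int_0^t\rho_i\,g_i^\vartheta\,dw_i.\tag{9}$$

**Proof.** Between the instants, $d\log\det Q_i=\phi_i^\top Q_i^{-1}\phi_i\,dt$. By concavity of $\log\det$ and (4), the sum $\sum_{i=1}^n\rho_i\log\det Q_i$ does not decrease at $t_k$. This proves (8).

By (7) and Itô's formula,

$$dV_i=\big[g_i^\vartheta(g_i^\vartheta-2Hg_i)+\phi_i^\top Q_i^{-1}\phi_i\big]dt-2g_i^\vartheta\,dw_i.$$

Step 2 takes convex combinations of the pairs $(Q_i,Q_i(\vartheta-\theta_i))$, and $(Q,z)\mapsto z^\top Q^{-1}z$ is jointly convex. By (4), $W$ does not increase at $t_k$. Integrating and using (8) gives (9). ∎

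**Theorem 1.** Let Assumptions 1 and 2 hold and, as in Zhu and Liu (2023), suppose that the solution exists for all $t$. Then the following hold almost surely.

1. If $\mu>1/2$, then
$$\sum_i\int_0^tg_i^2\,ds=O(\log R(t)),\qquad\|\widetilde\Theta(t)\|^2=O\Big(\frac{\log R(t)}{\lambda(t)}\Big).$$
2. If $\mu=1/2$, then
$$\|\widetilde\Theta(t)\|^2=O\Big(\frac{\log R(t)\,\log\log\log R(t)}{\lambda(t)}\Big).$$

**Proof.** Take $\vartheta=\theta$ and $\Gamma(t)=\sum_i\int_0^t\rho_ig_i^2\,ds$. Since $H$ is causal, we may apply the definition of $\mu$ to $g_i1_{[0,t]}$. Then (9) and (1) give

$$W+(2\mu-1)\Gamma\le C\log R+C\sqrt{\Gamma\log\log(16+\Gamma)}.$$

If $\mu>1/2$, it follows that $W+\Gamma=O(\log R)$.

If $\mu=1/2$, put $Y(t)=\sup_{s\le t}W(s)/\log R(t)$. From $g_i^2\le V_i\,\phi_i^\top Q_i^{-1}\phi_i$ and (8) we get $\Gamma\le CY\log^2R$. Thus

$$Y\le C+C\sqrt{Y\log\log(16+CY\log^2R)},$$

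which implies $Y=O(\log\log\log R)$.

In both cases we conclude with $\|\widetilde\Theta\|^2\le CW/\lambda$. ∎

### 3.2 Lower Bounds

The counterexamples use

$$p=0,\qquad q=1,\qquad r\ge1,\qquad u_i(t)=t^\kappa\psi_i(t).\tag{10}$$

Here $\kappa\ge0$, and each $\psi_i$ is deterministic, continuous, $T$-periodic and not identically zero. We may replace $T$ by a multiple, which does not change $\rho$. The value of $b_1$ and the initial conditions are arbitrary. Put $D_t=\mathrm{diag}(t^\kappa,I_r)$.

The excitation condition involves $\hat\xi_i$, which the algorithm itself generates. We first verify that condition without assuming convergence or positive realness.

**Lemma 2.** Under Assumptions 1 and 2 and (10), Algorithm 1 has a unique global strong solution. Almost surely, for every sensor $i$ and all large $t$,

$$\varepsilon tD_t^2\le\int_0^t\phi_i\phi_i^\top ds\le CtD_t^2,\qquad\|D_t\tilde\theta_i(t)\|\le C.\tag{11}$$

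In particular, $\log R(t)=O(\log t)$ and $\liminf\lambda(t)/t>0$.

**Proof.** Between the instants, the equations for $(\xi_i,x_i,\theta_i,Q_i)$ have locally Lipschitz coefficients, and $Q_i\ge\varepsilon I$ by (5). So a unique strong solution exists up to an explosion time.

Apply Lemma 1 with $\vartheta=(b_1,\mathbf d^\top)^\top$. Then $g_i^\vartheta=g_i+\delta^\top\hat\xi_i$, so $Hg_i=g_i^\vartheta-\delta^\top\xi_i$ and

$$g_i^\vartheta(g_i^\vartheta-2Hg_i)\le-\tfrac12(g_i^\vartheta)^2+2(\delta^\top\xi_i)^2.$$

Put $\Gamma=\sum_i\int_0^t\rho_i(g_i^\vartheta)^2ds$ and $\Xi=\sum_i\int_0^t\|\xi_i\|^2ds=O(t)$. Since $F_d$ is Hurwitz, (6) gives

$$\|x_i(t)\|^2+\int_0^t\|x_i\|^2ds\le C(\Gamma+\Xi).$$

Hence $R\le C(1+t^{2\kappa+1}+\Gamma+\Xi)$. By this and (1), the logarithm and the martingale in (9) are together at most $\Gamma/4+C(1+t)$. So $W+\Gamma\le C(1+t)$ up to the explosion time. This excludes explosion and yields

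$$V_i(t)+\|\hat\xi_i(t)\|^2+\int_0^t\big(\|\hat\xi_i\|^2+(Hg_i)^2\big)ds=O(t).\tag{12}$$

The upper matrix bound in (11) follows.

For the lower bound, drop the index $i$. For each integer $k\ge1$, let $d\zeta_k=-k\zeta_k\,dt+dw$ with $\zeta_k(0)=0$, so that $t^{-1}\int_0^t\zeta_k^2\,ds\to1/(2k)$. By (6),

$$d(\zeta_k\hat\xi)=\big[(F_d-kI)\zeta_k\hat\xi+\mathbf e(1+\zeta_kHg)\big]dt+(\hat\xi+\mathbf e\zeta_k)\,dw.$$

Using (1) and (12), we obtain

$$\frac1t\int_0^t\zeta_k\hat\xi\,ds=(kI-F_d)^{-1}\mathbf e\,\Big(1+\frac1t\int_0^t\zeta_kHg\,ds\Big)+o(1).\tag{13}$$

Next, $\bar u(t)=\int_t^\infty e^{-k(s-t)}u(s)\,ds$ is $O(t^\kappa)$ and satisfies $d(\bar u\zeta_k)=-u\zeta_k\,dt+\bar u\,dw$. Therefore

$$\int_0^tu\,\zeta_k\,ds=o(t^{\kappa+1}).\tag{14}$$

Fix a sample path on which these statements hold for every $k$, and suppose the lower bound fails. The normalized Gram matrices are bounded. So there is a unit vector $(\omega_0,\boldsymbol\omega)$ such that, along a sequence $t\to\infty$,

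$$\frac1t\int_0^t\big(\omega_0t^{-\kappa}u(s)+\boldsymbol\omega^\top\hat\xi(s)\big)^2ds\to0.$$

Since $\langle\psi^2\rangle>0$, we have $\boldsymbol\omega\ne0$. By the Cauchy–Schwarz inequality and (14), $t^{-1}\int_0^t\zeta_k\boldsymbol\omega^\top\hat\xi\,ds\to0$ along this sequence, for every $k$.

For large $k$, however, (12) gives $\limsup_t|t^{-1}\int_0^t\zeta_kHg\,ds|\le Ck^{-1/2}<1$. Also, for large $k$,

$$\boldsymbol\omega^\top(kI-F_d)^{-1}\mathbf e=\frac{\sum_{l=1}^r\omega_lk^{r-l}}{\det(kI-F_d)}\ne0.$$

This contradicts (13) and proves the lower bound.

By (5), $Q_i(t)\ge\varepsilon tD_t^2$ for all nodes and large $t$. With (12), this bounds $D_t(\vartheta-\theta_i)$ for each sensor. Finally, $D_t(\vartheta-\theta)$ is constant. ∎

For inputs of the form (10), define

$$\sigma=\sum_i\langle\rho_i\psi_i^2\rangle,\qquad\nu_\psi=\sigma^{-1}\sum_i\langle\rho_i\psi_iH\psi_i\rangle,$$

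where $H\psi_i$ is the periodic steady-state response.

**Lemma 3.** Let Assumptions 1 and 2 and (10) hold, and let $\nu_\psi<\nu\le1/2$. Let $E$ be the event that $\widetilde\Theta(t)\to0$ and that the first component of $\tilde\theta_1(t)$ is $O(t^{-(2\kappa+1)\nu})$. Then $\mathbb P(E)=0$.

**Proof.** The estimates in Steps 1 and 2 hold almost surely on $E$.

*Step 1: the estimates agree and vary slowly.* Write $D_t\tilde\theta_i=\mathrm{col}\{\beta_i,\gamma_i\}$ with $\beta_i$ scalar. Then $\beta_i=O(1)$ by Lemma 2, $\gamma_i\to0$, and

$$g_i=\psi_i\beta_i+\gamma_i^\top(x_i+\xi_i).$$

For $\eta_i=\mathrm{col}\{x_i,\xi_i\}$, equation (6) becomes

$$d\eta_i=\mathbf F(\gamma_i)\eta_i\,dt+\begin{pmatrix}\mathbf e\psi_i\beta_i\,dt\\ \mathbf e\,dw_i\end{pmatrix},\qquad\mathbf F(\gamma)=\begin{pmatrix}F_c+\mathbf e\gamma^\top&\mathbf e\gamma^\top\\0&F_d\end{pmatrix}.\tag{15}$$

We have $\xi_i=\tilde O(1)$, and $F_c+\mathbf e\gamma_i^\top$ tends to a Hurwitz matrix. Hence $\eta_i$ and $D_t^{-1}\phi_i$ are $\tilde O(1)$. By (2) and the Borel–Cantelli lemma, $\int_{lT}^tD_{lT}^{-1}\phi_i\,dw_i=\tilde O(1)$ for $t\in[lT,(l+1)T]$.

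Put $z_i=Q_i\tilde\theta_i$. By (7) and Step 2 of the algorithm,

$$z_i(t)=\sum_{j=1}^nA_{ij}(t,0)z_j(0)-\sum_j\int_0^tA_{ij}(t,s)\,\phi_j\,(\delta^\top x_j\,ds+dw_j).\tag{16}$$

The averages $\bar Q=\sum_{i=1}^n\rho_iQ_i$ and $\bar z=\sum_{i=1}^n\rho_iz_i$ are given by (5) and (16) with $A_{ij}(t,s)$ replaced by $\rho_j(s)$. So (4) and the preceding estimates give, for $|t-t'|\le T$,

$$D_t^{-1}\big(Q_i(t)-\bar Q(t')\big)D_t^{-1}=\tilde O(1),\qquad D_t^{-1}\big(z_i(t)-\bar z(t')\big)=\tilde O(1).$$

Since $D_t\tilde\theta_i$ is bounded, it follows that

$$D_t^{-1}\big(\bar Q(t')\tilde\theta_i(t)-\bar z(t')\big)=\tilde O(1).\tag{17}$$

Define the adapted step process $(\beta,\gamma)(t)=(\beta_1,\gamma_1)(lT)$ on $[lT,(l+1)T)$ for $l\ge1$, and set it to zero on $[0,T)$. By Lemma 2, $D_t^{-1}\bar QD_t^{-1}$ lies between $\varepsilon tI$ and $CtI$. Subtracting two instances of (17) with $t'=lT$ therefore gives

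$$(\beta_i,\gamma_i)(t)-(\beta,\gamma)(t)=\tilde O(1/t).\tag{18}$$

The same subtraction shows that the jump of $(\beta,\gamma)$ at $lT$ is $\tilde O(1/l)$.

Introduce

$$X=\sum_i\int_0^t\rho_iu_ix_i\,ds,\qquad Y=\sum_i\int_0^t\rho_iu_i\xi_i\,ds,\qquad M=\sum_i\int_0^t\rho_iu_i\,dw_i.$$

The top left entry of $\bar Q$ is $\sigma t^{2\kappa+1}/(2\kappa+1)+O(t^{2\kappa})$. The first row of (17) with $t'=t$, together with (18), thus reads

$$\frac{\sigma}{2\kappa+1}\,t^{\kappa+1}\beta=-\delta^\top X-M-\gamma^\top(X+Y)+\tilde O(t^\kappa).\tag{19}$$

*Step 2: averaging.* Choose a closed ball $\mathcal B$ about $0$ on which $\mathbf F$ is Hurwitz. For $\gamma\in\mathcal B$, define

$$U_i(t,\gamma)=\int_t^\infty\rho_i(s)\psi_i(s)\,[\,I_r\ \ 0\,]\,e^{\mathbf F(\gamma)(s-t)}ds=[\,U_i^{(1)}\ \ U_i^{(2)}\,].$$

This matrix is bounded, $T$-periodic in $t$ and Lipschitz in $\gamma$. It satisfies

$$\partial_tU_i=-\rho_i\psi_i[\,I_r\ \ 0\,]-U_i\mathbf F(\gamma),\qquad U_i^{(2)}(t,0)=0.$$

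Evaluate $U_i$ at $\gamma^\circ(t)=\gamma(t)1\{\gamma(t)\in\mathcal B\}$, which eventually equals $\gamma(t)$ on $E$. Within each period, (15) gives

$$\begin{aligned}\rho_iu_ix_i\,dt={}&t^\kappa U_i^{(1)}\mathbf e\,\psi_i\beta_i\,dt+t^\kappa U_i^{(2)}\mathbf e\,dw_i\\&-d(t^\kappa U_i\eta_i)+t^\kappa U_i\big[\mathbf F(\gamma_i)-\mathbf F(\gamma^\circ)+\kappa t^{-1}I\big]\eta_i\,dt.\end{aligned}$$

Sum over the periods. By (18) and the bound on the jumps of $\gamma$, the second line contributes $\tilde O(t^\kappa)$. Put

$$Z(t)=\int_0^ts^\kappa\beta\,ds,\qquad J(t)=\int_0^ts^\kappa|\beta|\,ds,\qquad M'(t)=\sum_i\int_0^ts^\kappa U_i^{(2)}(s,\gamma^\circ)\mathbf e\,dw_i.$$

In the first term on the right we make three replacements.

- Replacing $\beta_i$ by $\beta$ costs $\tilde O(t^\kappa)$, by (18).
- Replacing $\gamma^\circ$ by $0$ costs $o(J)+O(1)$.
- Replacing $\sum_iU_i^{(1)}(s,0)\mathbf e\psi_i(s)$ by its mean $\mathbf k$ costs $\tilde O(t^\kappa)$, because $\beta$ is bounded and constant on each period.

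Hence

$$X=\mathbf kZ+M'+o(J)+\tilde O(t^\kappa).$$

Interchanging the integrations in the definition of $\mathbf k$ gives $\delta^\top\mathbf k=\sum_i\langle\rho_i\psi_iG\psi_i\rangle=(\nu_\psi-1)\sigma$. Define

$$\chi_0=\kappa+\tfrac12,\qquad\chi_1=(2\kappa+1)(1-\nu),\qquad\chi=(2\kappa+1)(1-\nu_\psi),$$

so that $\chi_0\le\chi_1<\chi$. With $\bar M=(2\kappa+1)M/\sigma$, equation (19) becomes

$$t\dot Z=\chi Z-\bar M+\mathcal E,\qquad\mathcal E=o\big(J+\|Y\|+t^{\chi_0}\big)+O(\|M'\|).\tag{20}$$

The definition of $E$ gives $J=O(t^{\chi_1})$. Thus $t^{-\chi}Z\to0$, and integrating (20) yields

$$Z(t)=t^\chi\int_t^\infty s^{-\chi-1}\big(\bar M(s)-\mathcal E(s)\big)ds.\tag{21}$$

*Step 3: an adapted process cannot satisfy (21).* Suppose $\mathbb P(E)>0$. By Egorov's theorem, there is $E'\subset E$ of positive probability on which the estimate in (20), the bound $J=O(t^{\chi_1})$ and the limit $\gamma\to0$ are uniform. Write $\|\cdot\|_*=\mathbb E[1_{E'}\|\cdot\|]$ and $j(t)=\|J(t)\|_*$.

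The variances of $M(t)$ and $Y(t)$ are $O(t^{2\chi_0})$, the latter because the covariance of $\xi_i$ decays exponentially. On $E'$ we have $\|\gamma^\circ(s)\|\le\epsilon(s)$ for a bounded deterministic function $\epsilon(s)\to0$. Inserting the adapted factor $1\{\|\gamma^\circ(s)\|\le\epsilon(s)\}$ in the integrand does not change $M'$ on $E'$. Since $U_i^{(2)}(s,0)=0$, Itô's isometry then gives $\|M'(t)\|_*=o(t^{\chi_0})$. Consequently,

$$\|\mathcal E(t)\|_*=o\big(j(t)+t^{\chi_0}\big).\tag{22}$$

We claim that $j(t)=O(t^{\chi_0})$. Given $0<\varepsilon\le1$, choose $t_*$ so that $\|\mathcal E\|_*\le\varepsilon(j+t^{\chi_0})$ for $t\ge t_*$. For $\iota>0$, put

$$f_\iota(t)=t^{\chi_0}+\iota t^{\chi_1},\qquad K_\iota=\sup_{t\ge t_*}j(t)/f_\iota(t)<\infty.$$

By (21) and (20), $\|t\dot Z\|_*\le C_0(1+\varepsilon K_\iota)f_\iota$ for $t\ge t_*$, where $C_0\ge1$ does not depend on $\varepsilon$ or $\iota$. Since $\dot J=|\dot Z|$ and $\chi_0\ge1/2$, integration gives

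$$K_\iota\le j(t_*)t_*^{-\chi_0}+2C_0(1+\varepsilon K_\iota).$$

Taking $\varepsilon=1/(4C_0)$ and letting $\iota\to0$ proves the claim.

Now (21) and (22) imply

$$\big\|Z(t)-\chi^{-1}\bar M(t)-\mathcal N_t\big\|_*=o(t^{\chi_0}),\qquad\mathcal N_t=\chi^{-1}\int_t^\infty(t/s)^\chi\,d\bar M(s).$$

The variable $Z(t)-\chi^{-1}\bar M(t)$ is $\mathcal F_t$-measurable. The variable $\mathcal N_t$ is Gaussian and independent of $\mathcal F_t$, with variance of exact order $t^{2\chi_0}$. So for every $x>0$,

$$\mathbb P(E')\le\limsup_{t\to\infty}\mathbb P\big(|Z(t)-\chi^{-1}\bar M(t)-\mathcal N_t|\le xt^{\chi_0}\big)\le Cx.$$

Letting $x\to0$ gives a contradiction. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold with $\mu<1/2$, and let $p=0$, $q=1$.

1. For every $\kappa\ge0$ with $\kappa/(2\kappa+1)>\mu$, there are inputs of the form (10) such that
$$\limsup_{t\to\infty}\|\widetilde\Theta(t)\|>0\quad\text{a.s.}$$
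If $\mu<0$, one may take $\kappa=0$, so that the inputs are bounded and periodic.
2. For every $\nu$ with $\max\{\mu,0\}<\nu<1/2$, there are bounded periodic inputs such that
$$\limsup_{t\to\infty}t^\nu\|\widetilde\Theta(t)\|=\infty\quad\text{a.s.}$$

In both cases the conclusion holds for all initial conditions, and $\log R(t)/\lambda(t)=O(\log t/t)$ a.s. If (SPR) holds, every sensor running (3) alone on the same data has squared error $O(\log t/t)$ a.s.

**Proof.** In part 1, set $\nu=\kappa/(2\kappa+1)$. In both parts, number the sensors so that $\mu[\rho_1]<\nu$. By density, there is a smooth compactly supported $g$ with $\int\rho_1g(H-\nu)g\,dt<0$.

Put $\psi=\sum_{l\in\mathbb Z}g(\cdot-lkT)$. The kernel of $G$ decays exponentially, so $\langle\rho_1\psi(H-\nu)\psi\rangle<0$ for a large integer $k$. Take $\psi_1=\psi$ and $\psi_i=\varepsilon\psi$ for $i>1$. For small $\varepsilon>0$ we get $\nu_\psi<\nu$, and Lemma 3 applies.

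In part 1, the rate required in the event $E$ is $O(t^{-\kappa})$, which always holds by (11). Hence $\mathbb P(\widetilde\Theta\to0)=0$. In part 2, the event $\{\widetilde\Theta=O(t^{-\nu})\}$ is contained in $E$.

The excitation statement is Lemma 2. The last statement follows from Lemma 2 and Theorem 1 with $n=N=1$. ∎

**Remark 2.** Fix a protocol and a noise model satisfying Assumptions 1 and 2. By Theorems 1 and 2, the condition $\log R\cdot\log\log\log R=o(\lambda)$ guarantees convergence of global solutions for all systems and inputs *if and only if* $\mu\ge1/2$. For the original algorithm with periodic fusion, $\mu=\inf_\omega\operatorname{Re}H(\mathrm i\omega)$. There, only the strictness in (SPR) can be given up.

### 3.3 Protocols That Preserve Convergence

**Theorem 3.** Let Assumption 1 hold.

1. If $\rho_1,\dots,\rho_N$ are constant in time, the bounds in Theorem 1(1) hold for every stable noise model satisfying (SPR).
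2. Otherwise, there are a stable noise model with $r=1$ and $\operatorname{Re}H(\mathrm i\omega)\ge1$ for all $\omega$, and sinusoidal inputs, with the following property. For $p=0$ and $q=1$, almost surely cooperative excitation holds and $\widetilde\Theta(t)\not\to0$.

**Proof.** Part 1 follows from Remark 1 and Theorem 1.

For part 2, suppose $\rho_1$ is not constant. Then $\hat\rho=\langle\rho_1e^{2\mathrm i\omega t}\rangle\ne0$ for some $\omega=\pi l/T$ with $l\ge1$. For $k>1$, take $c_1=\omega/k$ and $d_1=k\omega$. The function $H(s)=(s+d_1)/(s+c_1)$ has real part at least $1$ on the imaginary axis, and

$$|H(\mathrm i\omega)|=k,\qquad\operatorname{Re}H(\mathrm i\omega)<2.$$

For $\psi=\cos(\omega t+\varphi)$,

$$2\langle\rho_1\psi H\psi\rangle=\langle\rho_1\rangle\operatorname{Re}H(\mathrm i\omega)+\operatorname{Re}\big(e^{2\mathrm i\varphi}\hat\rho\,H(\mathrm i\omega)\big).$$

A suitable phase makes this smaller than $2\langle\rho_1\rangle-k|\hat\rho|$, which is negative for large $k$. Take $\psi_1=\psi$ and $\psi_i=\varepsilon\psi$ for $i>1$, with $\varepsilon$ small. Now apply Lemmas 2 and 3 with $\kappa=\nu=0$. ∎

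**Corollary 1.** Let $\mathfrak A$ be a set of irreducible stochastic $N\times N$ matrices with positive diagonals. The bounds in Theorem 1(1) hold for all periodic sequences from $\mathfrak A$, all stable SPR noise models and all systems and inputs if and only if the matrices in $\mathfrak A$ have a common stationary distribution.

**Proof.** Every such sequence satisfies Assumption 1, because its products are primitive and have positive diagonals. A common stationary distribution equals $\rho(t)$ for all $t$. Conversely, alternate two matrices with different stationary distributions. By (4), a constant $\rho$ would be stationary for both. So $\rho$ is not constant, and Theorem 3(2) applies. ∎

In particular, a fixed strongly connected graph with self-loops need not be balanced.

### 3.4 The Delay Margin

Let $\mathcal A=(a_{ij})$ be a symmetric stochastic matrix with positive diagonal on a connected graph with $N\ge2$. Put $\alpha=\min_ia_{ii}$. Fusion takes place at the times $lh$, and messages need a time $\tau\in(0,h)$ to arrive:

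$$(Q_i,Q_i\theta_i)(lh)=a_{ii}\,(Q_i,Q_i\theta_i)(lh-)+\sum_{j\ne i}a_{ij}\,(Q_j,Q_j\theta_j)(lh-\tau).\tag{23}$$

Let $\varrho_{\alpha,\tau}$ equal $\alpha$ on the *windows* $[lh-\tau,lh)$, $l\in\mathbb Z$, and $1$ elsewhere.

**Lemma 4.** Rule (23) is a protocol satisfying Assumption 1. Under Assumption 2, its index is $\mu=\mu[\varrho_{\alpha,\tau}]$.

**Proof.** Use $N$ buffers, and let $\mathcal A_0=\mathrm{diag}(a_{ii})$. The matrices at $lh-\tau$ and at $lh$, and their product, are respectively

$$\begin{pmatrix}I&0\\I&0\end{pmatrix},\qquad\begin{pmatrix}\mathcal A_0&\mathcal A-\mathcal A_0\\0&I\end{pmatrix},\qquad A(h,0)=\begin{pmatrix}\mathcal A&0\\I&0\end{pmatrix}.$$

So Assumption 1 holds with $\rho(0)^\top=(\mathbf 1^\top/N,\,0)$, and $\rho_i=\varrho_{a_{ii},\tau}/N$ for $i\le N$.

The inequality $\int\varrho\,g(H-\nu)g\ge0$ for all $g$ is preserved under translations and averages of $\varrho$. If it holds for $\varrho_{\alpha,\tau}$, it therefore holds for constant weights. It then holds for each $\varrho_{a_{ii},\tau}$, which is a convex combination of $\varrho_{\alpha,\tau}$ and $1$. ∎

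For $c\ne d$ satisfying (SPR), and for $\nu\le1/2$, define

$$\Psi_\nu(\omega)=\frac{|H(\mathrm i\omega)-1|^2}{\operatorname{Re}H(\mathrm i\omega)-\nu},\qquad\Sigma_\nu=\max_\omega\frac1h\sum_{l\in\mathbb Z}\Psi_\nu\Big(\omega+\frac{2\pi l}h\Big),\qquad\ell_\nu=\frac{4(1-\nu)}{\Sigma_\nu}.$$

Since $\Psi_\nu$ is nonzero and $O(\omega^{-2})$, we have $0<\ell_\nu<\infty$.

**Theorem 4.** Let Assumption 2 and (SPR) hold with $c\ne d$. Fix $h>0$ and $\nu\le1/2$.

1. For every $\varepsilon\in(0,1)$ there is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$,
$$\mu[\varrho_{\alpha,\tau}]>\nu\quad\text{if }0<\tau\le(1-\varepsilon)\ell_\nu\alpha,$$
$$\mu[\varrho_{\alpha,\tau}]<\nu\quad\text{if }(1+\varepsilon)\ell_\nu\alpha\le\tau\le h/2.$$
2. Let $r=1$ and $k=\sqrt{c_1(d_1-\nu c_1)/(1-\nu)}$. For all $\alpha\in(0,1)$ and $\tau\in(0,h)$, we have $\mu[\varrho_{\alpha,\tau}]\ge\nu$ if and only if
$$(1-\alpha)^2(d_1-c_1)^2\sinh(k\tau)\sinh\big(k(h-\tau)\big)\le16(1-\nu)^2\alpha k^2\sinh^2(kh/2).\tag{24}$$

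**Proof.** *Part 1.* Norms and inner products are those of $L^2(\mathbb R)$. Let $\Pi$ be multiplication by the indicator of the windows. Let $B$ be the Fourier multiplier $\operatorname{Re}H-\nu$, which is bounded and uniformly positive.

Write $g=g_0+\alpha^{-1/2}g_1$ with $\Pi g_0=0$ and $\Pi g_1=g_1$. Then $\int\varrho_{\alpha,\tau}g^2=\|g_0\|^2+\|g_1\|^2$, and the form $\mathcal Q=\int\varrho_{\alpha,\tau}\,g(H-\nu)g$ equals

$$\mathcal Q=(g_0,Bg_0)+(1-\nu)\|g_1\|^2+\alpha^{-1/2}(g_0,Gg_1)+(g_1,Gg_1)+\alpha^{1/2}(g_1,Gg_0).\tag{25}$$

A strictly proper rational multiplier $\mathcal K$ with no poles at real frequencies has a bounded, exponentially decaying kernel. Schur's test then gives $\|\Pi\mathcal K\Pi\|=O(\tau)$. In particular, the last two terms of (25) are $o(\|g_0\|^2+\|g_1\|^2)$ as $\alpha,\tau\to0$.

We next show that

$$\|B^{-1/2}G\Pi\|^2=\|\Pi\Psi_\nu\Pi\|=\tau\,(\Sigma_\nu+o(1))\qquad(\tau\to0).\tag{26}$$

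The kernel $\check\Psi$ of $\Psi_\nu$ is continuous and decays exponentially. Rescale each window to $[0,1)$. Then $\tau^{-1}\Pi\Psi_\nu\Pi$ acts on $\ell^2(\mathbb Z;L^2(0,1))$ with kernel $\check\Psi((l-l')h+\tau(s-s'))$. By Schur's test, it converges in norm to the operator with kernel $\check\Psi((l-l')h)$. The norm of that operator is $\max_\omega|\sum_l\check\Psi(lh)e^{-\mathrm i\omega lh}|$, which equals $\Sigma_\nu$ by Poisson summation. This proves (26).

If $\tau\le(1-\varepsilon)\ell_\nu\alpha$, then (26) gives

$$\alpha^{-1/2}|(g_0,Gg_1)|\le2\big(\sqrt{1-\varepsilon}+o(1)\big)\,\|B^{1/2}g_0\|\,\sqrt{1-\nu}\,\|g_1\|.$$

So $\mathcal Q$ is coercive for small $\alpha$, which is the first assertion.

For the second assertion, take any sequence with $\alpha\to0$, $(1+\varepsilon)\ell_\nu\alpha\le\tau\le h/2$ and $\tau\to\tau_0$. By compactness, it suffices to show that $\mathcal Q$ eventually takes a negative value along it.

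Suppose $\tau_0>0$. The kernel of $G$ is analytic and not identically zero on $(0,\infty)$. Hence there are fixed functions $g_1$ supported in $(-\tau_0/2,0)$ and $g_0$ supported in $(0,h/2)$ with $(g_0,Gg_1)<0$. For these, $\mathcal Q\to-\infty$.

Suppose $\tau_0=0$. By (26), choose unit vectors $g_1=\Pi g_1$ such that $f=\tau^{-1/2}B^{-1}Gg_1$ satisfies $(f,Bf)\to\Sigma_\nu$. Since $\|\Pi B^{-1}G\Pi\|=O(\tau)$, we have $\|\Pi f\|\to0$. Take $g_0=-\frac12\sqrt{\ell_\nu}\,(f-\Pi f)$. Then

$$\begin{aligned}\mathcal Q&=2(1-\nu)-\tfrac12\sqrt{\ell_\nu\tau/\alpha}\,\big(\Sigma_\nu+o(1)\big)+o(1)\\&\le2(1-\nu)\big(1-\sqrt{1+\varepsilon}\big)+o(1),\end{aligned}$$

which is eventually negative.

*Part 2.* Every $g\in L^2$ can be written as $\dot x+c_1x$ with $x,\dot x\in L^2$. Then $(H-\nu)g=(1-\nu)(\dot x+d'x)$, where $d'=k^2/c_1$. Put

$$X_l=x(lh-\tau),\qquad Y_l=x(lh),\qquad m=(1-\alpha)(c_1+d')/2.$$

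Integrating the cross term gives

$$\frac{\mathcal Q}{1-\nu}=\int\varrho_{\alpha,\tau}(\dot x^2+k^2x^2)\,dt+m\sum_l(X_l^2-Y_l^2).$$

On an interval of length $s$ with end values $X,Y$, the minimum of $\int(\dot x^2+k^2x^2)$ is $k[(X^2+Y^2)\coth ks-2XY/\sinh ks]$. Minimizing on every interval leaves the form

$$\sum_l\big[(m_0+m)X_l^2+(m_0-m)Y_l^2-2m_1X_lY_l-2m_2Y_lX_{l+1}\big],$$

where

$$m_0=k\big[\alpha\coth k\tau+\coth k(h-\tau)\big],\qquad m_1=\frac{k\alpha}{\sinh k\tau},\qquad m_2=\frac k{\sinh k(h-\tau)}.$$

This form is nonnegative if and only if $m_0^2-m^2\ge(m_1+m_2)^2$. Sufficiency follows from the Cauchy–Schwarz inequality. Necessity follows by taking $X_l,Y_l$ constant on a long block and zero elsewhere. Finally,

$$m_0^2-(m_1+m_2)^2=k^2(1-\alpha)^2+\frac{4\alpha k^2\sinh^2(kh/2)}{\sinh k\tau\,\sinh k(h-\tau)},$$

$$m^2=k^2(1-\alpha)^2+\frac{(1-\alpha)^2(d_1-c_1)^2}{4(1-\nu)^2}.$$

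Comparing these two expressions gives (24). ∎

**Remark 3.** Define the *delay margin* $\tau^*$ as the largest number in $(0,h]$ such that $\mu>1/2$ for all $\tau<\tau^*$. Under the hypotheses of Theorem 4,

$$\tau^*=(\ell_{1/2}+o(1))\,\alpha\qquad(\alpha\to0),$$

whatever the graph. Below the margin, the bounds of Zhu and Liu hold. For small $\alpha$ and delays between $(1+\varepsilon)\ell_{1/2}\alpha$ and $h/2$, Theorem 2 gives nonconvergence. Between $(1+\varepsilon)\ell_0\alpha$ and $h/2$, it does so with bounded periodic inputs.

The simulations of Zhu and Liu use the Metropolis rule $a_{ij}=1/(1+\max\{\deg i,\deg j\})$ of Xiao et al. (2005). For this rule $\alpha=1/(1+\Delta)$, where $\Delta$ is the largest degree. The margin is therefore asymptotic to $\ell_{1/2}/\Delta$, and one node of high degree is enough to make it small.

**Remark 4.** The delay can be compensated locally. Multiply $d\theta_i$ and $dQ_i$ in (3) by $1/a_{ii}$ during the windows. The weights in both integrals of (9) then become constant. The Itô term is still at most a constant times $\rho_i\,d\log\det Q_i$. So the proof of Theorem 1(1) applies to the modified algorithm under (SPR), for every $\tau<h$.

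## 4. Examples

**Example 1 (two sensors and a sine wave).** Let $N=2$, $a_{ij}=1/2$, $h=\pi$, $p=0$, $q=1$, and

$$c(S)=1+0.1S,\qquad d(S)=1+10S.$$

Then $\operatorname{Re}H\ge1$, so (SPR) holds. Take $\tau=\pi/2$ and $u_1(t)=u_2(t)=\sin t$. We have $H\sin t=(2\sin t-9.9\cos t)/1.01$, and

$$\int_0^\pi\varrho_{1/2,\pi/2}\sin^2t\,dt=\frac{3\pi}8,\qquad\int_0^\pi\varrho_{1/2,\pi/2}\sin t\cos t\,dt=\frac14.$$

Hence $\nu_\psi=2(3\pi-9.9)/(3.03\pi)<0$. Each sensor alone converges to $\theta$, and so does the network without delay. By Lemmas 2 and 3, the delayed network converges to $\theta$ with probability zero.

Much shorter delays are harmful for other inputs. By (24), $\mu$ falls below $1/2$ at $\tau\approx0.061$ and below $0$ at $\tau\approx0.178$. These delays are about 2% and 6% of the fusion period.

**Example 2 (undirected switching without delay).** Let each sensor give equal weight to itself and to each current neighbor. Use the complete graph at the times $lh$, and the star centered at sensor 1 at the times $lh-h/2$. Both graphs are undirected and connected.

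By (4), $\rho_1=1/N$ on $[lh-h/2,lh)$, and $\rho_1=\frac1N\big(\frac1N+\frac{N-1}2\big)$ elsewhere. So $\rho_1$ is proportional to $\varrho_{\alpha,h/2}$ with $\alpha\sim2/N$. By Theorem 4(1), for *every* stable SPR noise model with $c\ne d$, we have $\mu<0$ once $N$ is large. Theorem 2 then gives bounded periodic inputs for which the network fails, although every sensor alone succeeds.

## 5. Concluding Remarks

For stable noise models and the periodic protocols of Assumption 1, the network and positive real hypotheses of Zhu and Liu can be replaced by the single condition $\mu>1/2$. The conclusion fails for some system and input whenever $\mu<1/2$. Balance of a fixed graph is unnecessary. Variation of a sensor's influence over time, whether caused by switching or by delay, can destroy convergence under colored noise.

Our counterexamples have $p=0$ and $q=1$, and their inputs are synchronized with the fusion clock. We have not determined whether the triple logarithm at $\mu=1/2$ is necessary, nor what the estimates do when they fail to converge to $\theta$. A sharp condition for random protocols also remains open.
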